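# How Large Can Generalized Bradley-Terry Scores Be? Majorization, Hermite Zeros and Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bradley-Terry (GBT) models turn graded comparisons into scores, given a root law and a Gaussian prior of variance $\sigma^2$. We ask how far a user can spread the scores of $A$ alternatives, and with which comparisons. For bounded root laws, the known bound on the largest score is linear in $A$. We determine its true order for all such laws, all $A$ and all $\sigma$. We also prove that the scores of a total order majorize those of every other dataset up to a factor 2, and exactly when the root law satisfies the Griffiths-Hurst-Sherman inequality. The largest possible score is asymptotic to $(\pi^2\sigma^2A/8)^{1/3}$ in the binary model and to $\sigma\sqrt{2A}$ in the uniform model, where the extremal scores follow Wigner's semicircle law. The link with random matrices already holds at finite $A$. Whatever the data, the uniform model's MAP scores are majorized by $\sigma$ times the zeros of the Hermite polynomial, and its posterior is stochastically majorized by $\sigma$ times the spectrum of the Gaussian orthogonal ensemble. Both bounds are attained as $\sigma\to\infty$.

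## 1 Introduction

Scores inferred from comparisons are rarely used only for ranking. Recommenders threshold them, voting platforms aggregate them across users, and learning systems treat them as rewards. In all these cases their magnitude matters, so one would like to know how large a user can make them.

The answer is not obvious. An alternative that wins all its comparisons gains little from opponents far below it, so its score depends on how well those opponents are supported in turn. Every victory that lifts one of them lowers another. Monotonicity therefore does not identify the most extreme dataset.

### Contributions

We answer the question for the GBT models of Fageot et al. (2024) with bounded root laws.

First, we identify the extremal dataset. Under a concavity condition, met by all the bounded examples of that paper, one dataset maximizes every symmetric convex function of the maximum a posteriori (MAP) scores. It is the *total order*, in which each alternative beats all later ones by the maximal margin. The condition is necessary if the prior may have any mean. Without it, the total order is still extremal up to a factor 2 (Theorem 1).

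Second, a scalar equation gives the largest possible score up to absolute constants, in every regime (Theorem 2).

Third, we bound MAP scores by Hermite zeros, and posteriors by Gaussian $\beta$-ensembles (Theorems 3 and 4). The parameter $\beta$ of the Beta-GBT model turns out to be Dyson's index.

Finally, we obtain exact constants and limit shapes: a semicircle for Beta root laws and a parabola for $K$-nary ones (Theorem 5).

### Related Works

Fageot et al. (2024, Proposition 5) bound the scores by $2r_{\max}\sigma^2(A-1)$. To our knowledge this has not been improved. Later work extends monotonicity and resilience to embeddings and ratings (Fageot et al. 2025, 2026). Langholf (2018) studies the binary MAP as a fixed point of the Elo update. He sums its equations over the best-rated players to prove boundedness, which is also our first step. Shah (2022) asks how high the sequential Elo rating can climb with a budget of games.

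Landau (1953) and Moon (1963) showed that the transitive tournament majorizes all vectors of *win counts*; see also Joe (1988) and Aldous and Kolesnik (2022). That inequality is the limit $\sigma\to0$ of Theorem 1(b). The closest work on limit shapes is that of Song et al. (2023). They fit rewards constrained to $[0,1]$ to a total order, and obtain Beta laws through potential theory. Their range is imposed and their dataset is fixed, whereas we determine the range over all datasets.

Our concavity condition is the one-site form of the inequality of Griffiths, Hurst and Sherman (1970); see Ellis, Monroe and Newman (1976). We use Stieltjes' electrostatic description of Hermite zeros (Szegő 1975). Comparing partial sums is a discrete analogue of concentration comparison for the porous medium equation, whose Barenblatt profile is our parabola (Vázquez 2007). Coordinatewise comparison of two Dyson processes is known (Bertucci et al. 2021; Boursier, Chafaï and Labbé 2023). We use the same common-noise idea, but in the majorization order and against a process whose particles can cross.

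### Outline

Section 2 gives the setting and a comparison principle. Sections 3 to 6 state the results, Section 7 applies them to examples, and Section 8 concludes. All proofs are in the Appendix.

## 2 GBT Scores and Majorization

### The Setting

There are $A\ge2$ alternatives. A comparison matrix $R$ consists of a set $\mathcal C$ of unordered pairs and, on these pairs, values $r_{ab}=-r_{ba}\in[-1,1]$. Positive values favor $a$. The root law $f$ is a symmetric probability law whose support has maximum $r_{\max}=1$; other bounded supports follow by rescaling. Let
$$\Phi(t)=\log\int e^{rt}\,df(r),\qquad g(t)=1-\Phi'(t).$$
The function $\Phi$ is smooth and even, with $0<\Phi''\le1$ and $\Phi'(+\infty)=1$. Thus $g(t)=\int_t^\infty\Phi''$ is positive and decreasing, and $g(0)=1$. It is the push that a maximal victory gives to an alternative already ahead by $t$.

We write $\theta_{ab}=\theta_a-\theta_b$, and $\|\cdot\|$ for the Euclidean norm. The posterior density is proportional to $e^{-\mathcal L(\theta|R)}$, where each pair is counted once in
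$$\mathcal L(\theta|R)=\frac{\|\theta\|^2}{2\sigma^2}+\sum_{\{a,b\}\in\mathcal C}\big(\Phi(\theta_{ab})-r_{ab}\theta_{ab}\big).$$
The MAP estimator $\Theta^*(R)$ is the unique solution of
$$\theta_a=\sigma^2\sum_{b:\{a,b\}\in\mathcal C}\big(r_{ab}-\Phi'(\theta_{ab})\big)\quad\text{for all }a.\tag{1}$$

**Definition 1.** The *range* is $M_A=\sup_R\|\Theta^*(R)\|_\infty$. The *total order* $T$ compares all pairs, with $r_{ij}=1$ for $i<j$. Its score vector is $\tau=\Theta^*(T)$.

Since $\Theta^*(-R)=-\Theta^*(R)$, the range is also the largest possible score.

### A Comparison Principle

Let $x^\downarrow$ be the non-increasing rearrangement of $x$, and $S_k(x)$ the sum of its $k$ largest entries. We write $x\prec y$, and say that $y$ *majorizes* $x$, if $S_k(x)\le S_k(y)$ for all $k$, with equality for $k=A$. This implies $\Psi(x)\le\Psi(y)$ for every permutation-invariant convex $\Psi$, such as the maximum or any $\ell_p$ norm.

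A *kernel* is a non-increasing function $h:(0,\infty)\to[0,\infty)$. For a non-increasing vector $x$ with $x_k>x_{k+1}$, set
$$J_k^h(x)=\sum_{i\le k<j}h(x_i-x_j).$$

**Proposition 1.** The vector $x=\Theta^*(R)^\downarrow$ has zero sum, and $S_k(x)\le\sigma^2J_k^g(x)$ whenever $x_k>x_{k+1}$. The vector $\tau$ is strictly decreasing, and
$$S_k(\tau)=\sigma^2J^g_k(\tau)\quad(1\le k<A),\qquad\|\tau\|^2=\sigma^2\sum_{i<j}\tau_{ij}\,g(\tau_{ij}).\tag{2}$$

The following lemma drives all our results.

**Lemma 1.** Let $x$ be non-increasing and $y$ strictly decreasing. Suppose that $k\in\{1,\dots,A-1\}$ maximizes $S_l(x)-S_l(y)$ over $0\le l\le A$. Then $x_k>x_{k+1}$, and $J_k^h(x)\le J_k^h(y)$ for every convex kernel $h$.

**Definition 2.** An *$h$-barrier* is a strictly decreasing zero-sum vector $y$ with $S_k(y)\ge\sigma^2J_k^h(y)$ for $1\le k<A$.

**Proposition 2.** Let $h$ be a convex kernel and $y$ an $h$-barrier. If a non-increasing zero-sum vector $x$ satisfies $S_k(x)\le\sigma^2J_k^h(x)$ whenever $x_k>x_{k+1}$, then $x\prec y$. In particular, if $g\le h$, then $\Theta^*(R)\prec y$ for every $R$.

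## 3 Extremality of the Total Order

**Definition 3.** A root law is *GHS* if $\Phi'''\le0$ on $[0,\infty)$, that is, if $g$ is convex there.

Since $\Phi''(\theta_{ab})$ is the variance of $r_{ab}$, this says that comparisons do not get noisier as the score gap widens.

**Theorem 1.**

(a) For every root law and all $A,\sigma,R$, we have $\Theta^*(R)\prec2\tau$.

(b) If $f$ is GHS, then $\Theta^*(R)\prec\Theta^*(T)$ for all $A,\sigma,R$, so that $M_A=\tau_1$. The majorization also holds under every prior $\mathcal N(\mu,\sigma^2I)$ with $\mu_1\ge\dots\ge\mu_A$.

(c) If $f$ is not GHS, then for $A=3$ there are such a prior and a matrix $R$ with $\theta_1^*(R)>\max_a\theta_a^*(T)$. If the fourth cumulant of $f$ is positive, one can take $\mu=0$.

## 4 The Range of MAP Score Estimators

Let $\ell=\ell(f,\sigma,A)$ be the positive solution of
$$\ell=\sigma^2A\int_{\ell/A}^\infty\min(s/\ell,1)^2\,\Phi''(s)\,ds.\tag{3}$$
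It exists and is unique, because the right side is continuous, non-increasing in $\ell$, and tends to $\sigma^2A$ as $\ell\to0$.

**Theorem 2.** For every root law, every $\sigma>0$ and every $A\ge2$,
$$\ell/8\le\tau_1\le M_A\le12\,\ell.$$
In particular, for fixed $f$ and $\sigma$, we have $M_A=\Omega(A^{1/3})$ and $M_A=o(A)$.

Hence the linear bound has the wrong order for every bounded root law. The proof applies Proposition 2 twice: to equally spaced scores from below, and to a parabolic profile from above.

## 5 Hermite Zeros and Random Matrices

### MAP Scores

Let $z_1>\dots>z_A$ be the zeros of the degree-$A$ Hermite polynomial for the weight $e^{-x^2}$. They satisfy (Szegő 1975, Chapter VI)
$$z_i=\sum_{j\ne i}\frac1{z_i-z_j},\qquad\|z\|^2=\binom A2,\qquad z_1<\sqrt{2A}.\tag{4}$$

**Theorem 3.** Let $\beta>0$. We have $\Theta^*(R)\prec\sigma\sqrt\beta\,z$ for all $A,\sigma,R$ if and only if
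$$t\,g(t)\le\beta\quad\text{for all }t>0.\tag{5}$$
In that case $M_A<\sigma\sqrt{2\beta A}$. If moreover $tg(t)\to\beta$ as $t\to\infty$, then, for fixed $A$, $\tau/\sigma\to\sqrt\beta\,z$ as $\sigma\to\infty$.

### Posterior Scores

The *Gaussian $\beta$-ensemble* is the random vector $\lambda_1>\dots>\lambda_A$ with density proportional to $e^{-\|\lambda\|^2/2}\prod_{i<j}(\lambda_i-\lambda_j)^\beta$. For $\beta=1$ and $\beta=2$, it is the spectrum of a real symmetric (GOE) or Hermitian (GUE) matrix $H$ with density proportional to $e^{-\operatorname{tr}H^2/2}$.

**Theorem 4.** Assume (5) with $\beta\ge1$. For all $A,\sigma,R$, a sample $\Theta$ of the posterior given $R$ can be coupled with the Gaussian $\beta$-ensemble so that
$$\Theta\prec\sigma\lambda\quad\text{almost surely.}$$
If moreover $tg(t)\to\beta$, then, for fixed $A$, the posterior law of $\Theta/\sigma$ given $T$ converges in total variation to the law of $\lambda$ as $\sigma\to\infty$.

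In particular, $\mathbb P(\max_a\theta_a>u\mid R)\le\mathbb P(\sigma\lambda_1>u)$ for every dataset and every $u$. With no comparisons and $\beta=1$, the posterior is the law of the diagonal of $\sigma H$, and the coupling is Schur's theorem that a spectrum majorizes the diagonal. Theorem 4 says that no dataset can break this bound. The proof drives the Langevin diffusion of the posterior and Dyson's diffusion with the same noise, matched by rank.

## 6 Limit Laws of Extremal Scores

**Theorem 5.** Fix $f$ and $\sigma$, and let $A\to\infty$.

(a) Suppose that $tg(t)\to\beta\in(0,\infty)$. This holds whenever $f([1-\varepsilon,1])\sim C\varepsilon^\beta$ as $\varepsilon\to0$, with $C>0$. Let $L=\sigma\sqrt{2\beta A}$. Then $M_A\sim\tau_1\sim L$, and the empirical distribution of the $\tau_i/L$ converges weakly to the density $\frac2\pi\sqrt{1-v^2}$ on $[-1,1]$.

(b) Suppose that $c=\int_0^\infty tg(t)\,dt<\infty$. This holds whenever $f$ has finite support. Let $L=(3c\sigma^2A)^{1/3}$. Then the empirical distribution of the $\tau_i/L$ converges weakly to the density $\frac34(1-v^2)$ on $[-1,1]$. If $f$ is GHS, then $M_A<L$ for every $A$, and $M_A\sim L$.

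Part (a) needs no concavity. Only the exponent of the root law at the end of its support matters.

## 7 Examples of Score Ranges

The $K$-nary root law is uniform on $K$ equally spaced points from $-1$ to $1$. The Beta root law has density proportional to $(1-r^2)^{\beta-1}$.

**Proposition 3.** All $K$-nary and Beta root laws are GHS. The $K$-nary law has $c=\pi^2(K-1)^2/(12K)$. The Beta law satisfies $tg(t)\to\beta$, and it satisfies (5) if $\beta\ge1$.

| GBT model | Asymptotic range $M_A$ | Limit shape | Sharp posterior bound |
|---|---|---|---|
| Binary | $(\pi^2\sigma^2A/8)^{1/3}$ | parabola | – |
| $K$-nary | $\big(\pi^2(K-1)^2\sigma^2A/(4K)\big)^{1/3}$ | parabola | – |
| Uniform ($\beta=1$) | $\sigma\sqrt{2A}$ | semicircle | GOE |
| Beta, $\beta=2$ | $2\sigma\sqrt A$ | semicircle | GUE |
| Beta, $\beta>0$ | $\sigma\sqrt{2\beta A}$ | semicircle | $\beta$-ensemble, if $\beta\ge1$ |

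*Table 1: Ranges of GBT models. For the $K$-nary laws and for $\beta\ge1$, each expression is also an upper bound for all $A$ and $\sigma$.*

The $K$-nary model tends to the uniform model as $K\to\infty$. Yet for fixed $K$, the two fit the same dataset $T$ with scores of different orders, $A^{1/3}$ and $A^{1/2}$.

Davidson's (1970) model with ties has a root law on $\{-1,0,1\}$. It shows a sharp threshold, even with a centered prior.

**Proposition 4.** For a root law on $\{-1,0,1\}$, we have $\Theta^*(R)\prec\tau$ for all $A,\sigma,R$ if and only if $f(\{0\})\le2/3$.

## 8 Conclusion and Future Perspective

We determined how far GBT scores can be spread, and showed that a total order achieves this, exactly or within a factor 2. The resulting scale is set by the behavior of the root law near its extreme values, which matters when scores from different users or models are combined.

Three questions remain open. We do not know the best constant in Theorem 1(a), or the exact asymptotic range in Theorem 5(b) without the GHS condition. We also do not know whether, for GHS laws, the posterior given $T$ stochastically majorizes every other posterior at finite $\sigma$.

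# Appendix

## A Proofs on the Comparison Principle

**Proof of Proposition 1.** Sum (1) over a set $I$. Terms inside $I$ cancel by antisymmetry, so the full sum is zero. If $I$ holds the $k$ best-scored alternatives, then $r_{ab}\le1$ and $g>0$ give
$$\sum_{a\in I,\ b\notin I,\ \{a,b\}\in\mathcal C}\big(r_{ab}-\Phi'(\theta_{ab})\big)\le J_k^g(\theta^\downarrow).\tag{6}$$
This proves the inequality. Note that (6) holds for any vector $\theta$.

For $T$, equation (1) reads $\psi(\tau_i)=A+1-2i$, where $\psi(u)=u/\sigma^2+\sum_j\Phi'(u-\tau_j)$ is increasing. So $\tau$ is strictly decreasing. The same equation reads
$$\tau_i/\sigma^2=\sum_{j>i}g(\tau_{ij})-\sum_{j<i}g(\tau_{ji}).$$
Summing over $i\le k$ gives the first identity in (2). Multiplying by $\tau_i$ and summing over all $i$ gives the second. ∎

**Proof of Lemma 1.** Let $d=x-y$ and $D_l=d_1+\dots+d_l$. Maximality of $D_k$ gives $d_k\ge0\ge d_{k+1}$, so $x_k-x_{k+1}\ge y_k-y_{k+1}>0$.

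For $i\le k<j$, let $w_{ij}=-h'(x_i-x_j)\ge0$, where $h'$ is the right derivative. By convexity,
$$J_k^h(y)-J_k^h(x)\ge\sum_{i\le k<j}w_{ij}(d_i-d_j).$$
Convexity also makes $w_{ij}$ non-decreasing in $i$ and non-increasing in $j$. Put $w_{0j}=w_{i,A+1}=0$. Summation by parts gives
$$\sum_{i\le k}w_{ij}d_i=\sum_{l\le k}(w_{lj}-w_{l-1,j})(D_k-D_{l-1})\ge0,$$
$$\sum_{j>k}w_{ij}d_j=\sum_{l>k}(w_{il}-w_{i,l+1})(D_l-D_k)\le0.$$
Sum the first line over $j$, the second over $i$, and subtract. ∎

**Proof of Proposition 2.** If $x\not\prec y$, then $S_k(x)-S_k(y)$ has a positive maximum at some $0<k<A$. By Lemma 1, this maximum is at most $\sigma^2(J_k^h(x)-J_k^h(y))\le0$, a contradiction. The last claim follows from Proposition 1. ∎

We need two more tools.

**Lemma 2.**

(i) The sum of an $h$-barrier and an $\tilde h$-barrier is an $(h+\tilde h)$-barrier.

(ii) If $x\prec y$ are both non-increasing, then $\|y-x\|^2\le\|y\|^2-\|x\|^2$.

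*Proof.* For (i), the partial sums add, all gaps grow, and kernels are non-increasing. For (ii), expand $\|y\|^2$ and use
$$\langle x,y-x\rangle=\sum_{k<A}(x_k-x_{k+1})\big(S_k(y)-S_k(x)\big)\ge0.\qquad∎$$

For $L>0$, let $\rho(v)=\frac{3A}{4L^3}(L^2-v^2)_+$, which has mass $A$. Cut $[-L,L]$, from right to left, into intervals $I_1,\dots,I_A$ of mass one. Define $p=p(L)$ by $p_i=\int_{I_i}v\rho(v)\,dv$.

**Lemma 3.** We have $\|p\|_\infty<L$ and $p_i-p_{i+1}\ge4L/(3A)$. For a convex kernel $h$, the vector $p(L)$ is an $h$-barrier as soon as
$$3\sigma^2A\int_0^{2L}t\,h(t)\,dt\le L^3.$$

*Proof.* Clearly $p$ has zero sum and $|p_i|<L$. Define $Q$ on $[0,A]$ by $\int_{Q(u)}^L\rho=u$. Then $p_i=\int_{i-1}^iQ$ and $-Q'\ge1/\rho(0)=4L/(3A)$, which gives the gap bound.

Let $v$ be the common endpoint of $I_k$ and $I_{k+1}$. Direct integration gives
$$S_k(p)=\int_v^Lu\rho(u)\,du=\frac{L^3}{3A}\rho(v)^2.$$
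By Jensen's inequality on each $I_i\times I_j$,
$$J_k^h(p)\le\int_0^{2L}h(t)N(t)\,dt,\qquad N(t)=\int_0^t\rho(v+u)\rho(v+u-t)\,du.$$
It remains to show that $N(t)\le t\rho(v)^2$. By symmetry, assume $v\ge0$. The parabola lies below its tangent, so $\rho(v+u)\le\rho(v)(1-\kappa u)_+$ for all real $u$, with $\kappa=-\rho'(v)/\rho(v)\ge0$. With $q=\kappa t$,
$$\frac{N(t)}{t\rho(v)^2}\le\int_0^1(1-qw)_+(1+q-qw)\,dw=\begin{cases}1-q^2/6,&q\le1,\\ \frac12+\frac1{3q},&q>1.\end{cases}$$
Both values are at most 1. ∎

## B Proof of Theorem 1

**(a)** Define the convex kernel
$$\bar g(t)=\int_0^\infty(2-t/s)_+\,\Phi''(s)\,ds.$$
Since $\mathbf 1_{t<s}\le(2-t/s)_+\le2\cdot\mathbf 1_{t<2s}$, we have $g(t)\le\bar g(t)\le2g(t/2)$. By (2),
$$\sigma^2J_k^{\bar g}(2\tau)\le2\sigma^2J_k^g(\tau)=S_k(2\tau).$$
So $2\tau$ is a $\bar g$-barrier, and Proposition 2 applies.

**(b)** With prior mean $\mu$, the left side of (1) becomes $\theta_a-\mu_a$. In (b) and (c), $\tau$ denotes $\Theta^*(T)$ under this prior. The proof of Proposition 1 shows that $\tau$ is strictly decreasing and has the same sum as $x=\Theta^*(R)^\downarrow$. It also gives, whenever $x_k>x_{k+1}$,
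$$S_k(x)-\sigma^2J_k^g(x)\le S_k(\mu)=S_k(\tau)-\sigma^2J_k^g(\tau).$$
As $g$ is convex, Lemma 1 rules out a positive maximum of $S_k(x)-S_k(\tau)$.

**(c)** Let $A=3$, let $R$ be $T$ with the pair $\{2,3\}$ removed, and let $\theta=\Theta^*(R)$. If $f$ is not GHS, there are $0<u<v$ with $\Phi''(u)<\Phi''(v)$. Take $\mu=(0,-u,-v)$ and $\varepsilon=\sigma^2\to0$. By the optimality equations, both $\theta$ and $\tau$ equal $\mu+O(\varepsilon)$, and
$$\theta-\tau=\varepsilon\,g(v-u)\,(0,-1,1)+O(\varepsilon^2).$$
Inserting this into the equation for the first coordinate gives
$$\theta_1-\tau_1=\varepsilon\big[g(\theta_{12})-g(\tau_{12})+g(\theta_{13})-g(\tau_{13})\big]=\varepsilon^2g(v-u)\big(\Phi''(v)-\Phi''(u)\big)+O(\varepsilon^3).$$
This is positive for small $\varepsilon$.

Now let $\mu=0$ and $\Phi''''(0)>0$, so that $g$ is strictly concave on some interval $(0,\eta)$. By symmetry, $\tau=(d,0,-d)$ and $\theta=(e,-e/2,-e/2)$, where
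$$d=\sigma^2\big(g(d)+g(2d)\big),\qquad e=2\sigma^2g(3e/2).$$
For small $\sigma$ we have $0<2d<\eta$, hence $d<2\sigma^2g(3d/2)$. Since $t\mapsto t-2\sigma^2g(3t/2)$ is increasing, $e>d$. ∎

## C Proof of Theorem 2

**Upper bound.** Let $L=12\ell$ and $h(t)=\int_{\ell/A}^\infty(2-t/s)_+\Phi''(s)\,ds$. We have
$$\int_0^{2L}t(2-t/s)_+\,dt\le\min(4s^2/3,\,4L^2)\le4L^2\min(s/\ell,1)^2.$$
So (3) gives $3\sigma^2A\int_0^{2L}th(t)\,dt\le12L^2\ell=L^3$. By Lemma 3, $p(L)$ is an $h$-barrier. Its gaps exceed $2\ell/A$, and $h=\bar g$ on $[2\ell/A,\infty)$. Thus $p(L)$ is a $\bar g$-barrier, and Proposition 2 gives $M_A\le L$.

**Lower bound.** The convex kernel $\underline g(t)=\int_0^\infty(1-t/s)_+\Phi''(s)\,ds$ is at most $g$, so $\tau$ is a $\underline g$-barrier. Let $\delta=\ell/(2A)$ and $x_i=\delta\big(\frac{A+1}2-i\big)$. Then $S_k(x)=\ell k(A-k)/(4A)$.

Fix $k$ and $s>\ell/A$. Put $q=\min(s/\ell,1)$, $n=\lceil qk\rceil$ and $n'=\lceil q(A-k)\rceil$. Consider the $nn'$ pairs with $k-n<i\le k<j\le k+n'$. The average of $x_i-x_j$ over them is
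$$\delta\,\frac{n+n'}2\le\delta\Big(\frac{qA}2+1\Big)\le\delta\,\frac{3As}{2\ell}=\frac{3s}4.$$
Hence $\sum_{i\le k<j}(1-x_{ij}/s)_+\ge nn'/4\ge q^2k(A-k)/4$. Integrating against $\Phi''(s)\,ds$ over $s>\ell/A$ and using (3), we get $\sigma^2J_k^{\underline g}(x)\ge S_k(x)$. By Proposition 2, $x\prec\tau$. Therefore $\tau_1\ge\ell(A-1)/(4A)\ge\ell/8$.

**Growth.** By (3), $\ell/A\le\sigma^2$. Restricting the integral in (3) to $s>\sigma^2$ gives $\ell\ge\sigma^2A\,g(\sigma^2)\min(\sigma^2/\ell,1)^2$, so $\ell=\Omega(A^{1/3})$. Then
$$\ell/A\le\sigma^2\int_0^\infty\min(s/\ell,1)^2\Phi''(s)\,ds\to0$$
by dominated convergence. ∎

## D Proof of Theorem 3

Summing the first identity of (4) over $i\le k$ shows that $\sigma\sqrt\beta\,z$ is a barrier for the convex kernel $\beta/t$. Under (5), Proposition 2 gives the majorization, and (4) gives the bound on $M_A$.

Conversely, fix $t>0$ and take $A=2$ and $\sigma^2=t/(2g(t))$. Then $\tau=(t/2,-t/2)$ and $z_1=1/\sqrt2$. The inequality $\tau_1^2\le\sigma^2\beta z_1^2$ is exactly $tg(t)\le\beta$.

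Finally, assume (5) and $tg(t)\to\beta$, and let $\sigma\to\infty$. By (2), $\sigma^2g(\tau_k-\tau_{k+1})\le S_k(\tau)=O(\sigma)$, so all gaps tend to infinity. By (2) again, $\|\tau/\sigma\|^2\to\beta\binom A2=\|\sqrt\beta\,z\|^2$. Lemma 2(ii) concludes. ∎

## E Proof of Theorem 4

We use the following classical fact (Rogers and Shi 1993; see also Boursier, Chafaï and Labbé 2023). Let $\beta\ge1$ and let $\tilde B$ be a standard Brownian motion in $\mathbb R^A$. From any strictly decreasing initial condition, the system
$$dY_i=\Big(-\frac{Y_i}{\sigma^2}+\sum_{j\ne i}\frac\beta{Y_i-Y_j}\Big)dt+\sqrt2\,d\tilde B_i\tag{7}$$
has a unique strong solution, which stays strictly decreasing at all times. The law of $\sigma\lambda$ is invariant.

**Construction.** Both the posterior and the law of $\sigma\lambda$ have a density equal to $e^{-\|x\|^2/(2\sigma^2)}$ times a function invariant under common translations. Under both laws, the sum of the coordinates is therefore $\mathcal N(0,A\sigma^2)$. Choose $X(0)$ and $Y(0)$ with these respective laws and with equal sums. With an independent Brownian motion $B$, solve
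$$dX=-\nabla\mathcal L(X|R)\,dt+\sqrt2\,dB.$$
The drift is globally Lipschitz, and $X(t)$ has the posterior law at all times.

Let $a_i(t)$ be the alternative of rank $i$ in $X(t)$, with ties broken by index. Set
$$\tilde B_i(t)=\sum_a\int_0^t\mathbf 1_{a_i(s)=a}\,dB_a(s).$$
The integrand is a predictable permutation matrix. By Lévy's characterization, $\tilde B$ is a standard Brownian motion in the same filtration, and in particular is independent of $Y(0)$. Let $Y$ solve (7) with this noise. Then $Y(t)$ has the law of $\sigma\lambda$ at all times.

**Comparison.** Let $D_k(t)=S_k(X(t))-S_k(Y(t))$ and $D=\max_{0\le k\le A}D_k\ge0$. In the full sums, the noises and the interactions cancel. So $D_A'=-D_A/\sigma^2$, and $D_A\equiv0$.

Fix a set $I$ of size $k$. The continuous martingale $\sum_{i\le k}\tilde B_i-\sum_{a\in I}B_a$ has constant quadratic variation on every time interval during which $I$ is the top-$k$ set. Almost surely, it is then constant on all such intervals. We work on the event that this holds for every $I$.

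Suppose that $D(t)>0$, and let $k$ attain the maximum, so that $0<k<A$. By Lemma 1, the $k$-th and $(k+1)$-th largest entries of $X(t)$ differ. The top-$k$ set is therefore constant near $t$. There the noises cancel, and $D_k$ is continuously differentiable. With $h(u)=\beta/u$, inequalities (6) and (5) and Lemma 1 give
$$D_k'(t)\le-\frac{D_k(t)}{\sigma^2}+J_k^h\big(X(t)^\downarrow\big)-J_k^h\big(Y(t)\big)\le-\frac{D(t)}{\sigma^2}.$$
By continuity, indices that are not maximal at time $t$ remain so nearby. So the continuous non-negative function $e^{t/\sigma^2}D(t)$ has a non-positive right derivative wherever it is positive. It is therefore non-increasing, and $D(t)\to0$ almost surely.

The pairs $(X(t),Y(t))$ have fixed marginals, so their laws are tight. Since each $S_k$ is continuous, any subsequential limit as $t\to\infty$ has $D=D_A=0$ almost surely. This is the required coupling.

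**Sharpness.** Let $V(t)=e^{t-\Phi(t)}$. It is increasing on $\mathbb R$, with $(\log V)'=g$. Given $T$, the density of $\Theta/\sigma$ is proportional to
$$e^{-\|x\|^2/2}\prod_{i<j}\frac{V(\sigma x_{ij})}{V(\sigma)}.$$
For $u>0$, we have $V(\sigma u)/V(\sigma)=\exp\int_\sigma^{\sigma u}g\to u^\beta$. For $u\le0$, the ratio is at most $V(0)/V(\sigma)\to0$. By (5), it never exceeds $\max(1,u)^\beta$. Dominated convergence gives $L^1$ convergence to the unnormalized density of $\lambda$, hence convergence in total variation. ∎

## F Proof of Theorem 5

### The Semicircle

**The sufficient condition.** Let $G(u)=f([1-u,1])\sim Cu^\beta$, and let $U=1-r$ with $r\sim f$. By Fubini's theorem and dominated convergence,
$$tg(t)=\frac{\mathbb E[tUe^{-tU}]}{\mathbb E[e^{-tU}]}=\frac{\int_0^\infty(v-1)e^{-v}\,t^\beta G(v/t)\,dv}{\int_0^\infty e^{-v}\,t^\beta G(v/t)\,dv}\to\frac{\Gamma(\beta+2)-\Gamma(\beta+1)}{\Gamma(\beta+1)}=\beta.$$

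**Upper bound.** Fix $\beta'>\beta$, and choose $s$ with $tg(t)\le\beta'$ for $t\ge s$. Then $g(t)\le\beta'/t+(2-t/s)_+$ for all $t>0$. By Appendix D and Lemmas 2(i) and 3, the vector
$$y=\sigma\sqrt{\beta'}\,z+p\big((4s^2\sigma^2A)^{1/3}\big)$$
is a barrier for this convex kernel. Hence $\Theta^*(R)\prec y$ for all $R$, and $M_A\le\sigma\sqrt{2\beta'A}+O(A^{1/3})$. As $\beta'$ is arbitrary, $\limsup M_A/L\le1$.

**Most pairs are far apart.** Fix $t_0>0$. If $\tau_i-\tau_{i+2n-1}\le t_0$, then (2) with $k=i+n-1$ gives
$$\sigma^2n^2g(t_0)\le S_k(\tau)\le AM_A=O(A^{3/2}).$$
So $n=O(A^{3/4})$, and only $O(A^{7/4})$ pairs $i<j$ have $\tau_{ij}\le t_0$. As $t_0$ is arbitrary, the second identity in (2) yields $\liminf\|\tau\|^2/A^2\ge\sigma^2\beta/2$.

**Conclusion.** We have $\|y-\sigma\sqrt{\beta'}z\|=O(A^{5/6})$, so $\|y\|^2/A^2\to\sigma^2\beta'/2$. By Lemma 2(ii),
$$\limsup\|y-\tau\|^2/A^2\le\sigma^2(\beta'-\beta)/2.$$
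Letting $\beta'\downarrow\beta$ gives $\|\tau-\sigma\sqrt\beta z\|=o(A)$, that is,
$$\frac1A\sum_i\Big(\frac{\tau_i}L-\frac{z_i}{\sqrt{2A}}\Big)^2\to0.$$
The empirical distribution of the $z_i/\sqrt{2A}$ converges to the semicircle law on $[-1,1]$ (see Kornyik and Michaletzky 2016). So does that of the $\tau_i/L$. This forces $\liminf\tau_1/L\ge1$, which proves (a).

### The Parabola

If $f$ has finite support, $g$ decays exponentially and $c<\infty$. In general, for $t\ge0$ put
$$W(t)=\int_t^\infty g=\int_0^\infty(s-t)_+\Phi''(s)\,ds,$$
so that $c=\int_0^\infty W=\frac12\int_0^\infty s^2\Phi''(s)\,ds$. On non-increasing vectors, $\mathcal L(x|T)$ differs by a constant from
$$E(x)=\frac{\|x\|^2}{2\sigma^2}+\sum_{i<j}W(x_{ij}).$$
For non-negative functions $\eta$ of mass $A$, define
$$\mathcal E(\eta)=\int\frac{v^2}{2\sigma^2}\,\eta(v)\,dv+c\int\eta^2.$$
Take $\rho$ and $p$ as in Lemma 3, with $L^3=3c\sigma^2A$. Then $v^2/(2\sigma^2)+2c\rho(v)\ge L^2/(2\sigma^2)$, with equality on the support of $\rho$. By convexity, $\rho$ minimizes $\mathcal E$. The minimum is $\mathcal E(\rho)=3AL^2/(10\sigma^2)$.

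**The energy of $p$.** By the inequalities of Jensen and Cauchy-Schwarz,
$$E(p)\le\int\frac{v^2}{2\sigma^2}\rho(v)\,dv+\int_0^\infty W(t)\int\rho(v)\rho(v+t)\,dv\,dt\le\mathcal E(\rho).$$

**The energy of $\tau$.** For $s>0$, the function $\eta_s(v)=s^{-1}\#\{i:|\tau_i-v|<s/2\}$ has mass $A$. Therefore
$$\mathcal E(\rho)\le\mathcal E(\eta_s)=\frac{\|\tau\|^2}{2\sigma^2}+\frac{As^2}{24\sigma^2}+\frac{cA}s+\frac{2c}{s^2}\sum_{i<j}(s-\tau_{ij})_+.$$
Integrate over $0<s<s_0$ against the probability measure $s^2\Phi''(s)\,ds/(2c)$. If $\omega(s_0)$ is the mass of this interval, we get
$$\omega(s_0)\,\mathcal E(\rho)\le E(\tau)+A\Big(\frac{s_0^2}{24\sigma^2}+\frac{s_0}2\Big).$$
Since $\mathcal E(\rho)$ has order $A^{5/3}$, letting $A\to\infty$ and then $s_0\to\infty$ gives $E(\tau)\ge(1-o(1))\,\mathcal E(\rho)$.

**Conclusion.** Strong convexity of $\mathcal L(\cdot|T)$ yields
$$\|p-\tau\|^2\le2\sigma^2\big(E(p)-E(\tau)\big)=o(AL^2).$$
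Since $p_i\in I_i$, the empirical distribution of the $p_i/L$ converges to $\frac34(1-v^2)$. So does that of the $\tau_i/L$, and $\liminf\tau_1/L\ge1$. If $f$ is GHS, Lemma 3 with $h=g$ shows that $p$ is a $g$-barrier. Then $M_A\le p_1<L$ by Proposition 2. ∎

## G Examples

**Proof of Proposition 3.** *$K$-nary laws.* With $u=t/(K-1)$, we have $\Phi=\log\frac{\sinh Ku}{K\sinh u}$. Its third derivative in $u$ is $2u^{-3}(\chi(Ku)-\chi(u))$, where $\chi(u)=u^3\cosh u/\sinh^3u$. With $w=2u$,
$$2u\sinh u\cosh u\,(\log\chi)'(u)=3\sinh w-w\cosh w-2w=\sum_{n\ge2}\frac{2-2n}{(2n+1)!}\,w^{2n+1}<0.$$
So $\chi$ decreases, and $f$ is GHS. With $d=2/(K-1)$, we have $W(t)=\log(1-e^{-Kdt})-\log(1-e^{-dt})$. Therefore
$$c=\int_0^\infty W=\frac{\pi^2}{6d}\Big(1-\frac1K\Big)=\frac{\pi^2(K-1)^2}{12K}.$$

*Beta laws.* Integration by parts gives $t\int(1-r^2)e^{rt}\,df=2\beta\int re^{rt}\,df$. For $m=\Phi'$, this reads $tm'=t(1-m^2)-2\beta m$. Differentiating twice, we get for $t>0$
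$$tm'''+(2+2\beta+2tm)\,m''=-4mm'-2t(m')^2<0.$$
Thus $t^{2+2\beta}e^{2\Phi}m''$ decreases from $0$, and $f$ is GHS.

The limit $tg(t)\to\beta$ follows from the sufficient condition in Theorem 5(a). Finally, $g(t)$ is the mean of the density proportional to $u^{\beta-1}e^{-tu}(2-u)^{\beta-1}\mathbf 1_{u<2}$ on $(0,\infty)$. For $\beta\ge1$, this is a Gamma density of mean $\beta/t$ reweighted by a non-increasing function. Hence $g(t)\le\beta/t$. ∎

**Proof of Proposition 4.** Let $\nu=f(\{0\})/(1-f(\{0\}))$. Then $\Phi(t)=\log(\nu+\cosh t)$ up to a constant, and
$$\Phi'''(t)=\frac{\sinh t\,(\nu^2-2-\nu\cosh t)}{(\nu+\cosh t)^3}.$$
If $\nu\le2$, that is, if $f(\{0\})\le2/3$, this is non-positive on $[0,\infty)$ and Theorem 1(b) applies. If $\nu>2$, then $\Phi''''(0)=(\nu-2)/(\nu+1)^2>0$, and Theorem 1(c) gives a counterexample with a centered prior. ∎
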